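# Few Training Problems Suffice: Shared Backbones for Elliptic Interface Problems with Arbitrarily Many Subdomains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain-specific adaptation networks represent the solution of an elliptic interface problem by a shared backbone and small regional adapters. Their scalability depends on how large the backbone must be as the number $K$ of subdomains grows. We study this question when one frozen backbone must serve all conductivities in a fixed range. Suppose that the domain in $\mathbb R^d$ is covered by patches, each seeing at most $m$ subdomains, and put $q=d+m-2$. As backbone we take the solutions of $D$ problems with independent random conductivities, and we attach a linear adapter to each patch. With high probability, $D=O((\log K\,\log\varepsilon^{-1})^q)$ gives energy error $\varepsilon$ for **every** choice of conductivities. In mean square, $D=O(\log^{2q}\varepsilon^{-1})$ suffices, **independently of $K$**. The interfaces need no regularity, and the adapters solve one sparse linear system. By contrast, the width must be of order $K$ if the background has a single linear adapter. We also construct a backbone of width $O(\log^q\varepsilon^{-1})$ and show that the exponent $q$ is optimal.

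## 1. Introduction

Heat conduction in composites and flow in layered soils lead to elliptic equations whose coefficients jump across interfaces. In design and identification problems, the geometry is often fixed while the material constants change. A medium with $K+1$ subdomains then gives a family of equations with $K+1$ parameters.

Classical discretizations, such as the immersed interface method [17], treat each member of this family separately. So do most physics-informed networks [24], and their extended form [16] also gives each subdomain its own network. Luo, Kang, Yue and Xu [18] proposed the Domain-Specific Adaptation Network (DSAN), in which the subdomains share a backbone and differ only through small adapters. They report good accuracy with up to 27 interfaces.

The parameter count in [18] holds the backbone fixed, and the error bound leaves the approximation error unquantified. It therefore remains open how large the shared part must be at a given accuracy when $K$ grows. Adapters were introduced to reuse a pretrained model [15], so we ask the question in a strong form. How wide must a backbone be to serve all conductivities, and how many solved problems are needed to produce it?

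One line of related work uses *global* reduced spaces. For general partitions, Bachmayr and Cohen [4] bound the Kolmogorov $n$-width of the solution family by $\exp(-cn^{1/K})$. Under geometric assumptions, Cohen, Dahmen, Dolbeault and Somacal [10] obtain $\exp(-cn^{1/(2K)})$ uniformly in the contrast, and point out the curse of dimensionality in $K$. Greedy selection of solutions, or snapshots, reproduces such rates [12], and the greedy search can use random training sets [9]. However, a global space needs at least a multiple of $K$ snapshots (Theorem 4.1).

A second line uses *local* spaces. For one fixed coefficient, local solutions have rapidly decaying widths [3, 5], and Hauck, Ma and Peterseim [13] proved the rate $\exp(-cn^{1/(d-1)})$. Local spaces can be trained on auxiliary problems with random boundary data [8]. Hou, Li and Zhang [14] exploit the fact that a patch sees few parameters. For one fixed coefficient, polylogarithmically many designed sources determine the solution operator [25].

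The closest method to ours is the localized reduced basis multiscale method [2, 7], which restricts global snapshots to cells and recombines them cell by cell. We know of no bound on the number of snapshots it needs that grows more slowly than $K$.

We prove three results.

1. **Random training problems suffice** (Theorem 3.5). Polylogarithmically many in $K$ give uniform accuracy, and a number independent of $K$ gives mean-square accuracy. The same snapshots serve all patches, with no greedy search or auxiliary local problems.
2. **The optimal width does not depend on $K$** (Theorems 3.3 and 4.2). It is of order $\log^{d+m-2}\varepsilon^{-1}$ in the worst case over geometries.
3. **The background must be subdivided** (Theorem 4.1). With one adapter for the whole background, as in [18], the width must grow linearly in $K$.

The main difficulty is that the solution on one patch depends on all $K+1$ parameters, while the number of samples is far smaller than $K$. We first use a determinant argument, related to those in [1, 12], to show that the error on each patch has a tiny median. We then propagate this smallness along complex lines in parameter space. This step follows the Remez inequalities of [6, 23]. Here the lines are random and have the same law for all patches, which allows the local errors to be summed without loss.

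Section 2 describes the problem and the architecture. Section 3 states the approximation and complexity results, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in Appendix A.

## 2. Methodology

### 2.1. Elliptic Interface Problems

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. It is partitioned into measurable subdomains $\Omega_0,\dots,\Omega_K$, $K\ge1$, which need not be connected. Fix a symmetric measurable matrix field $a$ with $I\le a\le\nu I$, and fix $\Lambda\ge2$. For
$$y\in Q=[1,\Lambda]^{K+1},\qquad\text{set }\ \beta_y=y_ja\ \text{ on }\Omega_j .$$
When the interfaces $\Gamma_k$ are regular, the problem is
$$-\nabla\cdot(\beta_y\nabla u)=f,\qquad [u]_{\Gamma_k}=v_k,\qquad[\beta_y\nabla u\cdot\mathbf n_k]_{\Gamma_k}=w_k,\qquad u|_{\partial\Omega}=g. \tag{2.1}$$
Let $\psi$ be a piecewise $H^1$ function with jumps $v_k$ and boundary values $g$, and let $G$ be its piecewise gradient. Represent the functional defined by $f$ and the $w_k$ as $\phi\mapsto\int H\cdot\nabla\phi$. Then $u(y)=\psi+z(y)$, where $z(y)\in H_0^1(\Omega)$ solves
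$$\int_\Omega\beta_y(\nabla z+G)\cdot\nabla\phi=\int_\Omega H\cdot\nabla\phi\qquad\text{for all }\phi\in H_0^1(\Omega). \tag{2.2}$$

We take (2.2) as the definition, for any partition and any $G,H\in L^2(\Omega)^d$, and normalize $\|G\|^2+\|H\|^2=1$. Functions are extended by zero outside $\Omega$. We write $\|\cdot\|_U$ for the $L^2(U)$ norm, omitting $U=\Omega$, and $\mathbb B(x,r)$ for a ball.

### 2.2. Patch-Specific Representation

Let $\omega_i=\mathbb B(x_i,r_i)$ and $\omega_i^*=\mathbb B(x_i,2r_i)$ for $i=1,\dots,N$.

**Assumption 1.** There are integers $m\ge2$ and $M$ with the following properties.

1. Each $\omega_i^*$ meets at most $m$ subdomains and at most $M$ of the balls $\omega_k^*$, itself included.
2. There are $\chi_i\in C_c^\infty(\omega_i)$ with $0\le\chi_i\le1$, $|\nabla\chi_i|\le M/r_i$, and $\sum_i\chi_i=1$ on $\Omega$.
3. Either $\omega_i\subset\Omega$ (an interior patch) or $|\omega_i\setminus\Omega|\ge|\omega_i|/M$ (a boundary patch).

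Throughout,
$$q=d+m-2 .$$
The radii may vary. For the disjoint interfaces of [18], small patches give $m=2$ and $q=d$. If inclusions touch, or nearly touch, in pairs, one can take $m=3$ with radii independent of the gaps. For inclusions of comparable size and regular shape that occupy a fixed fraction of $\Omega$, one has $N\asymp K$.

### 2.3. Adaptation Network with a Frozen Backbone

**Network Architecture.** A backbone of width $D$ is a vector $B=(B_1,\dots,B_D)\in H_0^1(\Omega)^D$. Patch $i$ carries a linear adapter with weights $\mathbf c_i\in\mathbb R^D$ and bias $c_i^0$, where $c_i^0=0$ on boundary patches. The output is
$$u_{\mathbf c}=\psi+\sum_{i=1}^N\chi_i\,(\mathbf c_i\cdot B+c_i^0). \tag{2.3}$$
Thus the adapters are indexed by patches rather than by subdomains. Remark 3.7 relates (2.3) to the tanh network of [18].

**Backbone Training.** Let $\mu$ be the uniform probability on $\mathbb T=(\mathbb R/2\pi\mathbb Z)^{K+1}$, and put
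$$y_j(\theta)=\tfrac{\Lambda+1}2+\tfrac{\Lambda-1}2\cos\theta_j . \tag{2.4}$$
We also write $\mu$ for the resulting product arcsine law on $Q$. The *random backbone* is $B_l=z(y^l)$, where $y^1,\dots,y^D$ are independent with law $\mu$.

**Training Objective.** For a new $y$, only the adapters are trained. Let $\widehat u(y)$ be the Galerkin approximation of (2.2) in the class (2.3). It minimizes a convex quadratic energy, and
$$\|\nabla(u(y)-\widehat u(y))\|\le(\nu\Lambda)^{1/2}\inf_{\mathbf c}\|\nabla(u(y)-u_{\mathbf c})\| . \tag{2.5}$$
The residual loss of [18] is treated in Corollary 3.6.

## 3. Approximation, Error and Complexity Analysis

We first bound the dimension needed on one patch. We then show that random snapshots nearly attain this bound on all patches at once.

### 3.1. Local Approximation and Backbone Width

To track the contrast, let $\kappa\ge1$ be a number with the following property. Whenever $\mathbb B(x,\kappa h)$ lies in some $\omega_i^*$ and $y$ is positive with $\max y_j/\min y_j\le\Lambda^2$, there is a subspace of $H_0^1(\Omega)$ of codimension at most $\kappa$ on which
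$$\int_{\mathbb B(x,h)}|\beta_y|\,v^2\le\kappa h^2\int_{\mathbb B(x,\kappa h)}\beta_y\nabla v\cdot\nabla v . \tag{3.1}$$

By Poincaré's inequality, $\kappa=C(d)\nu\Lambda^2$ always works. If the subdomains are Lipschitz and the radii are below their Lipschitz scale, one can apply Poincaré's inequality in each subdomain separately. Then $\kappa$ does not depend on $\Lambda$.

Define the local energy
$$\mathcal E_i(y)=\|\nabla z(y)\|_{\omega_i^*}^2+\|G\|_{\omega_i^*}^2+\|H\|_{\omega_i^*}^2 .$$

**Theorem 3.1 (Local width).** *Under Assumption 1, for each $i$ and $\varepsilon\in(0,\frac12]$ there is a subspace $V_i\subset H_0^1(\Omega)$ with*
$$\dim V_i\le C(\log\Lambda)^{m-1}\log^q(\Lambda/\varepsilon),\qquad \inf_{v\in V_i}\|\nabla(z(y)-v)\|_{\omega_i}\le\varepsilon\,\mathcal E_i(y)^{1/2}\quad(y\in Q).$$
*Here $C$ depends only on $d,m,\nu,\kappa$.*

Local errors are combined by the partition of unity estimate of [20].

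**Lemma 3.2 (Gluing).** *For $z,v_1,\dots,v_N\in H_0^1(\Omega)$ there are constants $c_i^0$, vanishing on boundary patches, such that*
$$\Big\|\nabla\Big(z-\sum_i\chi_i(v_i+c_i^0)\Big)\Big\|^2\le C(d,M)\sum_i\|\nabla(z-v_i)\|_{\omega_i}^2 .$$

**Theorem 3.3 (Width independent of $K$).** *Under Assumption 1, for $\varepsilon\in(0,\frac12]$ there is a backbone of width*
$$D\le C(\log\Lambda)^{m-1}\log^q(\Lambda/\varepsilon)$$
*such that $\sup_{y\in Q}\|\nabla(u(y)-\widehat u(y))\|\le\varepsilon$. The constant depends only on $d,m,M,\nu,\kappa$.*

This backbone is assembled from specially designed local functions. We next show that ordinary solutions can replace them.

### 3.2. Generalization from Random Training Problems

The following sampling theorem makes no reference to a differential equation. For $0<b\le1$, let $\mathbb T_b=\{\theta+\mathrm i\theta':\theta\in\mathbb T,\ \max_j|\theta'_j|\le b\}$.

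**Theorem 3.4 (Simultaneous sampling).** *For $i=1,\dots,N$, let $\xi_i$ map $\mathbb T$ into a real Hilbert space $Y_i$ and extend holomorphically to a neighbourhood of $\mathbb T_b$. Let $E_i$ be continuous and plurisubharmonic there. Assume that:*

1. *$\|\xi_i\|^2\le E_i$ and $\sum_iE_i\le1$ on $\mathbb T_b$;*
2. *for every $i$ and $\eta\in(0,\frac12]$, some subspace of $Y_i$ of dimension at most $A\log^q(1/\eta)$ lies within distance $\eta E_i(\theta)^{1/2}$ of $\xi_i(\theta)$ for all $\theta\in\mathbb T$.*

*Draw $\theta^1,\dots,\theta^D$ independently from $\mu$, and put*
$$\mathrm{Err}(\theta)=\sum_{i=1}^N\ \min_{\mathbf c\in\mathbb R^D}\Big(\Big\|\xi_i(\theta)-\sum_lc_l\,\xi_i(\theta^l)\Big\|^2+\frac{\eta^2}N|\mathbf c|^2\Big).$$
*There is $C=C(A,q,b)$ such that, for $\varepsilon\in(0,\frac12]$ and $D\ge C\log^q(1/\eta)$, each of the following holds with probability at least $1-\varepsilon$.*

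*(a) If $\log(1/\eta)=C\log(K+1)\log(1/\varepsilon)$, then $\sup_{\mathbb T}\mathrm{Err}\le\varepsilon^2$.*

*(b) If $\log(1/\eta)=C\log^2(1/\varepsilon)$, then $\int\mathrm{Err}\,d\mu\le\varepsilon^2$.*

Theorem 3.1 supplies the second hypothesis, and we obtain the main result.

**Theorem 3.5 (Total error with a random backbone).** *Under Assumption 1, there is $C=C(d,m,M,\nu,\Lambda)$ such that the random backbone has the following properties for $\varepsilon\in(0,\frac12]$.*

*(a) If $D\ge C\big(\log(K+1)\log(1/\varepsilon)\big)^q$, then with probability at least $1-\varepsilon$,*
$$\sup_{y\in Q}\|\nabla(u(y)-\widehat u(y))\|\le\varepsilon .$$

*(b) If $D\ge C\log^{2q}(1/\varepsilon)$, then with probability at least $1-\varepsilon$,*
$$\int_Q\|\nabla(u(y)-\widehat u(y))\|^2\,d\mu(y)\le\varepsilon^2 .$$

*Both statements persist for inexact snapshots $B_l\in H_0^1(\Omega)$ satisfying $\sum_l\|\nabla(B_l-z(y^l))\|^2\le\eta^2/N$. Here $\eta=\varepsilon^{C'\log(K+1)}$ in (a) and $\eta=\varepsilon^{C'\log(1/\varepsilon)}$ in (b), and $C'$ has the same dependence as $C$.*

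The constants do not depend on $K$, on $N$, or on the shapes, sizes and distances of the subdomains. Part (a) includes configurations that look nothing like the training problems, such as a medium whose entire left half has conductivity $\Lambda$.

The same proofs apply if the fields $\mathbf 1_{\Omega_j}a$ are replaced by positive semidefinite fields with sum $a$. In that case $m$ counts the fields that are nonzero on $\omega_i^*$. This covers independently varying anisotropic conductivities.

We now return to the regularity setting of [18].

**Assumption 2.** The boundary and the mutually disjoint closed interfaces inside $\Omega$ are $C^{1,1}$, and $a$ is Lipschitz in each subdomain. Moreover $f\in L^2$, $g$ and $v_k$ are in $H^{3/2}$, $w_k\in H^{1/2}$, and $\psi$ is piecewise $H^2$.

Let $\mathcal J_{\rm c}$ be the continuous loss of [18], namely the sum of the squared $L^2$ norms of the residuals in (2.1).

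**Corollary 3.6 (Physics-informed loss).** *Under Assumptions 1 and 2, there is $C_*\ge1$, depending on the geometry, patches, coefficients and data, with the following property. Let $\varepsilon\in(0,\frac12]$ and $D\ge C\big(\log(K+1)\log(C_*/\varepsilon)\big)^q$, with $C=C(d,m,M,\nu,\Lambda)$. With probability at least $1-\varepsilon$, for every $y\in Q$, the minimizer of $\mathcal J_{\rm c}$ over the adapters satisfies*
$$\mathcal J_{\rm c}(u_{\mathbf c})\le\varepsilon^2,\qquad\|u_{\mathbf c}-u(y)\|\le\varepsilon .$$

This minimization is a linear least-squares problem. The regularity constants enter the width only through a logarithm.

**Remark 3.7.** Under Assumption 2, the regions between interfaces can be two-coloured so that neighbours have different colours. On each colour class, $\psi$ and the snapshots extend to $H^2(\mathbb R^d)$. A tanh network with $2D+2$ outputs therefore approximates them to any accuracy. A linear adapter is the limit of the bottleneck-one adapters $\tau^{-1}\tanh(\tau\,\mathbf c\cdot B)$ as $\tau\to0$. We do not bound the hidden size of this network, which must encode the geometry and the data.

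### 3.3. Parameter Complexity Analysis

A new problem requires at most $N(D+1)$ trainable parameters. Each adapter interacts with at most $M$ adapters, and the Galerkin matrix is linear in $y$. The system can thus be assembled from precomputed blocks in $O(ND^2)$ operations.

When $N\asymp K$, Theorem 3.5(b) gives $O(\log^{2q}\varepsilon^{-1})$ parameters per subdomain, after a number of training solves that does not grow with $K$.

For fixed $\Lambda$, Theorem 3.3 also gives the Kolmogorov width bound
$$d_n\big(z(Q)\big)_{H_0^1(\Omega)}\le C\exp\big(-c\,(n/N)^{1/(d+m-2)}\big). \tag{3.2}$$
The exponent does not involve $K$, unlike the general bounds in [4, 10]. For Lipschitz subdomains, the dimension needed grows only polylogarithmically in the contrast. The bound of [10] has no contrast dependence at all, so (3.2) does not contain it.

## 4. Examples

We report no numerical experiments. The two examples below show that the preceding results are sharp. In both, $a=I$ and $\Lambda=2$.

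### 4.1. Example 1: A Lattice of Inclusions

Divide $\Omega=(0,1)^d$ into $K=h^{-d}$ cubes. Let $\Omega_j$ be the ball of radius $h/8$ at the centre of cube $j$, and let $\Omega_0$ be the background. Take $g=x_1$ and all other data zero. Assumption 1 holds with $m=2$ and $N\asymp K$.

**Theorem 4.1 (One background adapter is not enough).** *There is $c=c(d)>0$ with the following properties.*

*(a) For every affine subspace $V\subset H^1(\Omega_0)$ of dimension at most $K/2$,*
$$\sup_{y\in Q}\inf_{v\in V}\|\nabla(u(y)-v)\|_{\Omega_0}\ge c .$$

*(b) Consider a model whose parameters lie in the unit ball of a $P$-dimensional normed space. Suppose that its gradient on $\Omega_0$ is an $L$-Lipschitz function of the parameters with values in $L^2$, where $L\ge1$. If the model approximates every $\nabla u(y)$ within $c$ in $L^2(\Omega_0)$, then $P\log(2L)\ge cK$.*

By (a), a global reduced basis, or a backbone with one linear background adapter, needs order $K$ channels even at fixed accuracy. Patch adapters need only $O(\log^dK)$ random snapshots.

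Part (b) applies to the fully trained network of [18] with bounded weights. Its backbone and background adapter cannot remain fixed as $K$ grows.

### 4.2. Example 2: Nested Ellipsoids and Concentric Shells

**Theorem 4.2 (Optimality of the exponent).** *Let $d,m\ge2$. There is $C=C(d,m)$ such that for each $n\ge2$ there are normalized data and a partition of $\Omega=\mathbb B(0,5)$ into $m+n^{d-1}$ subdomains with the following properties. The interfaces are smooth and disjoint, the ball $\mathbb B(0,3)$ meets only $m$ subdomains, and*
$$\sup_{y\in Q}\operatorname{dist}\big(\nabla u(y)|_{\mathbb B(0,1)},V\big)\ge e^{-Cn}$$
*for every subspace $V\subset L^2(\mathbb B(0,1))^d$ of dimension less than $n^{d+m-2}$.*

The remaining subdomains are concentric shells in $3<|x|<4$. A Whitney cover graded towards them satisfies Assumption 1 with $M=M(d)$, and boundedly many of its patches meet $\mathbb B(0,1)$. Every backbone with error $\varepsilon=e^{-Cn}/2$ therefore has width at least $c\log^q(1/\varepsilon)$ for large $n$.

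Hence Theorem 3.3 is sharp in $\varepsilon$ in the worst case over geometries. On this example, Theorem 3.5(a) is sharp up to a power of $\log\log(1/\varepsilon)$. Special geometries can allow faster rates [4].

## 5. Conclusions

A shared backbone with local linear adapters scales to arbitrarily many subdomains. Its necessary width is governed by the spatial dimension and by the number of materials seen by one patch. It can be built from random solutions, whose number is polylogarithmic in $K$ for uniform accuracy and independent of $K$ for mean-square accuracy. For this to hold, the background needs its own local adapters.

We have not determined whether the factor $\log(K+1)$ in Theorem 3.5(a) is necessary. It is also open whether random snapshots can achieve the polylogarithmic contrast dependence of Theorem 3.3.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

Drop the index $i$ and rescale so that $\omega=\mathbb B(0,1)$. Put $\omega'=\mathbb B(0,\frac32)$.

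Choose one index $j_0$ among the subdomains meeting $\omega^*$. For the other $p\le m-1$ indices set $s_j=\log(y_j/y_{j_0})\in[-\log\Lambda,\log\Lambda]$. On $\omega^*$ we have $\beta_y=y_{j_0}\beta^s$, where $\beta^s=e^{s_j}a$ on $\Omega_j$ and $s_{j_0}=0$.

For $\xi\in L^2(\omega^*)^d$, define $\Pi_s\xi$ and $h_s$ in $H_0^1(\Omega\cap\omega^*)$ by
$$\int\beta^s\nabla\Pi_s\xi\cdot\nabla\phi=\int\beta^s\xi\cdot\nabla\phi,\qquad\int\beta^s\nabla h_s\cdot\nabla\phi=\int H\cdot\nabla\phi$$
for all $\phi\in H_0^1(\Omega\cap\omega^*)$. Let $X=\{\nabla v|_{\omega^*}:v\in H_0^1(\Omega)\}$, with the $L^2$ norm, and define
$$T(s)\xi=(\xi-\nabla\Pi_s\xi)|_{\omega'}\qquad(\xi\in X).$$
Equation (2.2) gives
$$\nabla z(y)=T(s)\nabla z(y)+y_{j_0}^{-1}\nabla h_s-\nabla\Pi_sG\quad\text{on }\omega'. \tag{A.1}$$

The rate in the next lemma is that of [13]. We include a proof to cover boundary patches and the constant $\kappa$. It uses the determinant comparison familiar from the study of harmonic functions of polynomial growth [11].

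**Lemma A.1.** *For $s\in[-\log\Lambda,\log\Lambda]^p$ and $k\ge1$, there is a subspace $X_0\subset X$ of dimension at most $Ck^{d-1}$ whose orthogonal projection $P_0$ satisfies*
$$\|T(s)(I-P_0)\|\le C\Lambda2^{-k/2}.$$

*Proof.* Let $\mathcal H$ consist of the $v\in H_0^1(\Omega)$ that are $\beta^s$-harmonic in $\Omega\cap\omega^*$. Put
$$\mathsf E_\rho(v)=\int_{\mathbb B(0,\rho)}\beta^s\nabla v\cdot\nabla v,\qquad w=\frac1{2k}.$$
Let $\frac32\le\rho\le2-w$ and $S=\{\rho+w/3\le|x|\le\rho+2w/3\}$. Caccioppoli's inequality gives
$$\mathsf E_\rho(v)\le36w^{-2}\int_S|\beta^s|v^2\qquad(v\in\mathcal H).$$

Cover $S$ by balls of radius $h\le w/(3\kappa)$ centred at a maximal $h$-separated subset of $S$. There are at most $Cwh^{-d}$ of them, and their $\kappa$-fold dilates overlap at most $(2\kappa+1)^d$ times. Apply (3.1) to each ball, with $h=c(d,\kappa)w$. This gives a subspace of $\mathcal H$ of codimension at most an integer $n_0\le Ck^{d-1}$ on which
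$$\mathsf E_\rho\le\tfrac14\mathsf E_{\rho+w}. \tag{A.2}$$

Suppose that $\|T(s)\xi\|\ge\sigma\|\xi\|$, with $\sigma>0$, on a subspace of $X$ of dimension $n=2n_0$. Choose potentials $v_\xi\in H_0^1(\Omega)$ linearly in $\xi$. The functions $v_\xi-\Pi_s\xi$ form an $n$-dimensional subspace $W\subset\mathcal H$, and on it
$$\mathsf E_2\le\nu\Lambda\|\xi\|^2,\qquad\mathsf E_{3/2}\ge\Lambda^{-1}\sigma^2\|\xi\|^2 .$$

On $W$, all eigenvalues of $\mathsf E_{\rho+w}$ relative to $\mathsf E_\rho$ are at least $1$. By (A.2), at least $n/2$ of them are at least $4$. Multiplying the determinant ratios over the $k$ shells gives
$$2^{nk}\le\frac{\det(\mathsf E_2|_W)}{\det(\mathsf E_{3/2}|_W)}\le(\nu\Lambda^2\sigma^{-2})^n .$$
Thus $\sigma\le\sigma_0:=\nu^{1/2}\Lambda2^{-k/2}$.

On the completion of $X$, the spectral subspace of $T(s)^*T(s)$ above $4\sigma_0^2$ therefore has dimension less than $n$. Take $X_0\subset X$ sufficiently close to it. ∎

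By the Lax–Milgram theorem, $T(s)$, $\nabla h_s$ and $\nabla\Pi_sG$ are holomorphic for $|\operatorname{Re}s_j|<\log\Lambda+1$ and $|\operatorname{Im}s_j|<\frac12$. There they are bounded by $C\Lambda^2$, $C\Lambda^2\|H\|_{\omega^*}$ and $C\Lambda^2\|G\|_{\omega^*}$, respectively.

Divide $[-\log\Lambda,\log\Lambda]$ into $\lceil2\log\Lambda\rceil$ intervals of length at most one. On each product box, use tensor Chebyshev interpolation of degree $k$. The Lebesgue constant is at most $(k+1)^p$. The Bernstein ellipses of parameter $2$ lie in the region of holomorphy, so the interpolation error is at most $C(k+1)^p2^{-k}$ times the bounds above.

At each node $s^\alpha$, replace $T(s^\alpha)$ by $T(s^\alpha)P_0$ from Lemma A.1. Let $V$ be spanned, over all nodes, by $h_{s^\alpha}$, $\Pi_{s^\alpha}G$, and potentials in $H_0^1(\Omega)$ for a basis of $T(s^\alpha)X_0$. Then (A.1) gives
$$\inf_{v\in V}\|\nabla(z(y)-v)\|_{\omega'}\le C\Lambda^2(k+1)^p2^{-k/2}\mathcal E(y)^{1/2},$$
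while
$$\dim V\le C\big(\lceil2\log\Lambda\rceil(k+1)\big)^pk^{d-1}.$$
Choose $k=\lceil C\log(\Lambda/\varepsilon)\rceil$. ∎

### A.2. Proofs of Lemma 3.2 and Theorem 3.3

Let $c_i^0$ be the mean of $z-v_i$ on an interior patch, and put $e_i=z-v_i-c_i^0$. On a boundary patch, $e_i$ vanishes on a fraction at least $1/M$ of the ball.

In both cases, Poincaré's inequality gives $\|e_i\|_{\omega_i}\le Cr_i\|\nabla e_i\|_{\omega_i}$. Hence $\|\nabla(\chi_ie_i)\|\le C\|\nabla e_i\|_{\omega_i}$. Summation and bounded overlap prove the lemma.

For the theorem, colour the patches with $M$ colours so that the balls $\omega_i^*$ of one colour are disjoint. Let $(\phi_{i,l})_l$ be a basis of $V_i$, padded with zeros. Let $\zeta_i\in C_c^\infty(\omega_i^*)$ equal one on $\omega_i$. For each colour and each $l$, define a channel
$$\sum_{i\text{ of that colour}}\zeta_i\phi_{i,l}.$$
On $\omega_i$, the span of these channels contains $V_i$, and $D\le M\max_i\dim V_i$.

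Since $\sum_i\mathcal E_i\le C\Lambda^2$, the result follows from Theorem 3.1 with tolerance $\varepsilon/(C\Lambda^2)$, Lemma 3.2 and (2.5). ∎

### A.3. Proof of Theorem 3.4

We need two lemmas. The first is a form of the two-constants theorem. Consider the rectangles
$$\mathcal R'=(-\tfrac12,\tfrac52)\times(-\tfrac b{2\pi},\tfrac b{2\pi}),\qquad\mathcal R=(-1,3)\times(-\tfrac b\pi,\tfrac b\pi)$$
in $\mathbb C$.

**Lemma A.2.** *Let $F$ be holomorphic on $\mathcal R'$ with values in a Hilbert space, and let $\|F\|^2\le\mathsf M$. Suppose that $\|F\|^2\le t$, with $t>0$, on a compact set $S\subset[1,2]$ of length at least $s>0$. Then*
$$\|F(0)\|^2\le t^\alpha\mathsf M^{1-\alpha},\qquad\alpha=\frac{c(b)}{\log(8e/s)}\in(0,1).$$

*Proof.* We may assume $t<\mathsf M$. Let $\mathsf G$ be the Green function of $\mathcal R'$, and put $U(\tau)=|S|^{-1}\int_S\mathsf G(\tau,\tau')\,d\tau'$.

Since $\mathsf G(\tau,\tau')\le\log(4/|\tau-\tau'|)$, we have $U\le\log(8e/s)$. Also $U(0)\ge c(b)$ for some $c(b)\in(0,1)$. The function
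$$\log\frac{\|F\|^2}{\mathsf M}+\log\frac{\mathsf M}t\cdot\frac U{\log(8e/s)}$$
is subharmonic on $\mathcal R'\setminus S$ and has nonpositive upper limits on the boundary of that set. Apply the maximum principle at $0$. ∎

The second lemma is a case of reverse hypercontractivity [22].

**Lemma A.3.** *Let $\mathsf T$ be convolution on $\mathbb T$ with a product of probability densities, each at least $\frac12$ relative to the uniform probability on the circle. For bounded $f\ge0$ with $\int f>0$,*
$$\int(\mathsf Tf)^{-1/2}\,d\mu\ \int f^{1/2}\,d\mu\le1 .$$

*Proof.* In one variable, normalize $\int f=1$. Then $\mathsf Tf=(1+\tilde f)/2$, where $\tilde f$ is an average of translates of $f$. In particular $\int\tilde f=1$ and $\int\tilde f^{1/2}\ge\int f^{1/2}$. For $x\ge0$,
$$\Big(\frac{1+x}2\Big)^{-1/2}\le2-\sqrt x+\frac{x-1}4 .$$
Indeed, the two sides agree to first order at $x=1$. Their second derivatives are ordered because $x^{3/2}((1+x)/2)^{-5/2}$ is largest at $x=\frac32$, where it is less than $\frac43$.

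Integration gives
$$\int(\mathsf Tf)^{-1/2}\le2-\int\tilde f^{1/2}\le\Big(\int f^{1/2}\Big)^{-1},$$
that is, $\|\mathsf Tf\|_{-1/2}\ge\|f\|_{1/2}$.

This inequality passes to products. For $f>0$, the reverse Minkowski inequality gives
$$\|\mathsf T_1\mathsf T_2f\|_{-1/2}\ge\big\|\,\|\mathsf T_2f\|_{L^{1/2}(\theta_1)}\big\|_{L^{-1/2}(\theta_2)}\ge\big\|\,\|\mathsf T_2f\|_{L^{-1/2}(\theta_2)}\big\|_{L^{1/2}(\theta_1)}\ge\|f\|_{1/2}.$$
Induction and a limit complete the proof. ∎

**Step 1: each local error has a small median.** Let $\eta$ be small in terms of $A$ and $q$. Put
$$n=\lceil\max(A,1)\log^q(1/\eta)\rceil,\qquad\sigma_i=8\int E_i\,d\mu+\frac1N,$$
and assume $D\ge32n$. Then $\sum_i\sigma_i\le9$ and $\mu\{E_i\le\sigma_i\}\ge\frac78$.

With $\Sigma_{i,l}=\sum_{k\le l}\xi_i(\theta^k)\otimes\xi_i(\theta^k)$, define
$$\begin{aligned}e_{i,l}(\theta)^2&=\min_{\mathbf c\in\mathbb R^l}\Big(\Big\|\xi_i(\theta)-\sum_{k\le l}c_k\xi_i(\theta^k)\Big\|^2+\eta^2\sigma_i|\mathbf c|^2\Big)\\&=\big\|(I+\eta^{-2}\sigma_i^{-1}\Sigma_{i,l})^{-1/2}\xi_i(\theta)\big\|^2 .\end{aligned} \tag{A.3}$$
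These errors decrease in $l$ and are at most $E_i$. Write $e_i=e_{i,D}$, so that $\mathrm{Err}\le\sum_ie_i^2$.

Fix $i$. Call step $l$ a *success* if
$$E_i(\theta^l)\le\sigma_i\qquad\text{and}\qquad e_{i,l-1}(\theta^l)^2>\eta\sigma_i .$$
We claim that there are fewer than $8n$ successes.

Otherwise, let $\Sigma$ be the sum of $\sigma_i^{-1}\xi_i(\theta^l)\otimes\xi_i(\theta^l)$ over the first $8n$ successes. Omitting samples can only increase (A.3). By the rank-one determinant formula, each success therefore multiplies the determinant by at least $1+\eta^{-1}$, and
$$\det(I+\eta^{-2}\Sigma)\ge\eta^{-8n}.$$

On the other hand, the $8n$ normalized vectors have norm at most one and lie within $\eta$ of a space of dimension $n$. The largest $n$ eigenvalues of $\Sigma$ are thus at most $8n$ each, and the others sum to at most $8n\eta^2$. Hence
$$\det(I+\eta^{-2}\Sigma)\le(1+8n\eta^{-2})^ne^{8n}.$$
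For small $\eta$ these two bounds are incompatible, which proves the claim.

Let $\mathcal B_l$ be the event that $\mu\{e_{i,l}^2>\eta\sigma_i\}>\frac12$. These events decrease in $l$. Let $Z_l$ indicate that step $l$ is a success or that $\mathcal B_{l-1}$ fails. Conditionally on the past, $Z_l=1$ with probability at least $\frac12-\frac18=\frac38$.

On $\mathcal B_D$ we have $\sum_lZ_l<8n\le D/4$. The Azuma–Hoeffding inequality gives
$$\mathbb P(\mathcal B_D)\le e^{-D/32}\le\eta .$$

Put $t_i=\sigma_i$ on $\mathcal B_D$, and $t_i=\eta\sigma_i$ otherwise. In both cases the closed set $S_i=\{e_i^2\le t_i\}$ has measure at least $\frac12$. Moreover $\mathbb E\sum_it_i\le18\eta$. With probability at least $1-\sqrt\eta$, therefore,
$$\sum_it_i\le18\sqrt\eta . \tag{A.4}$$
For the rest of the proof, fix samples satisfying (A.4).

**Step 2: propagation along random lines.** Let $\gamma$ be uniform on $[-\pi,\pi]^{K+1}$. For $\theta\in\mathbb T$ and $\tau\in\mathcal R$, the point $\theta+\tau\gamma$ lies in $\mathbb T_b$. By subharmonicity,
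$$\mathsf M_i(\theta,\gamma):=\sup_{\tau\in\mathcal R'}E_i(\theta+\tau\gamma)\le C\int_{\mathcal R}E_i(\theta+\tau\gamma)\,dA(\tau).$$
Consequently,
$$\sum_i\mathsf M_i(\theta,\gamma)\le C\qquad\text{for all }\theta,\gamma. \tag{A.5}$$

For $\ell\in(0,1]$, let $\tau$ be uniform on $[1,1+\ell]$ and independent of $\gamma$. Define
$$p_i(\theta)=\mathbb P(\theta+\tau\gamma\in S_i).$$
Suppose that $p_i(\theta)\ge\lambda$, where $0<\lambda\le1$. With probability at least $\lambda/2$ over $\gamma$, the set $\{\tau\in[1,1+\ell]:\theta+\tau\gamma\in S_i\}$ has length at least $\lambda\ell/2$.

For such $\gamma$, apply Lemma A.2 to
$$F(\tau)=(I+\eta^{-2}\sigma_i^{-1}\Sigma_{i,D})^{-1/2}\xi_i(\theta+\tau\gamma).$$
Averaging over $\gamma$ and using Jensen's inequality gives
$$\frac\lambda2\,e_i(\theta)^2\le t_i^\alpha\big(\mathbb E_\gamma\mathsf M_i(\theta,\gamma)\big)^{1-\alpha},\qquad\alpha=\frac c{\log(16e/(\lambda\ell))}.$$
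Hölder's inequality, (A.4) and (A.5) now yield
$$\sum_{i:\ p_i(\theta)\ge\lambda}e_i(\theta)^2\le C\lambda^{-1}\eta^{\alpha/2}\qquad\text{for every }\theta\in\mathbb T. \tag{A.6}$$

**Step 3: the uniform bound.** For $\tau\ge1$, the law of $\tau\gamma_j$ modulo $2\pi$ has density at least $1/\tau$ relative to the uniform probability. Take $\ell=1/(K+1)$. Then
$$p_i(\theta)\ge(1+\ell)^{-(K+1)}\mu(S_i)\ge\frac1{2e}$$
for every $i$ and $\theta$.

So (A.6) with $\lambda=1/(2e)$ includes all patches, and $\alpha\ge c/\log(K+1)$. The choice of $\eta$ in (a) makes the right side of (A.6) at most $\varepsilon^2$. It also gives $\sqrt\eta\le\varepsilon$. This proves (a).

**Step 4: the mean-square bound.** Take $\ell=1$. For each $\tau\in[1,2]$, averaging over the shift $\tau\gamma$ is an operator of the kind in Lemma A.3. Apply the lemma to $\mathbf 1_{S_i}$, and then Jensen's inequality in $\tau$. We obtain $\int p_i^{-1/2}\,d\mu\le2$, and hence
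$$\mu\{p_i<\lambda\}\le2\sqrt\lambda . \tag{A.7}$$

It remains to bound the energy on these exceptional sets. Let $\widehat\xi_i(k)$, $k\in\mathbb Z^{K+1}$, be the Fourier coefficients of $\xi_i$, and put $\varpi=\cosh2b>1$. Averaging Parseval's identity over signs $\mathbf s\in\{\pm1\}^{K+1}$ gives
$$\begin{aligned}W_i:=\mathbb E_{\mathbf s}\int\|\xi_i(\theta+\mathrm ib\mathbf s)\|^2d\mu&=\sum_k\prod_j\cosh(2bk_j)\,\|\widehat\xi_i(k)\|^2\\&\ge\sum_k\varpi^{|k|_1}\|\widehat\xi_i(k)\|^2 .\end{aligned}$$
By the first hypothesis, $\sum_iW_i\le1$.

Let $P_r$ be the Poisson operator, which multiplies the $k$th coefficient by $r^{|k|_1}$, and take $r=\varpi^{-1/2}$. Then $\xi_i=P_r\widetilde\xi_i$ with $\int\|\widetilde\xi_i\|^2d\mu\le W_i$. Since the kernel is positive, $\|\xi_i\|\le P_r\|\widetilde\xi_i\|$ pointwise.

Weissler's theorem [26] states that, on the circle, $P_r$ is a contraction from $L^2$ to $L^p$, $p\ge2$, when $r^2\le1/(p-1)$. By Minkowski's inequality, the same holds on $\mathbb T$. Taking $p=1+\varpi$ and using Hölder's inequality and (A.7), we get
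$$\int_{\{p_i<\lambda\}}e_i^2\,d\mu\le\int_{\{p_i<\lambda\}}\|\xi_i\|^2\,d\mu\le(2\sqrt\lambda)^{\frac{\varpi-1}{\varpi+1}}W_i .$$
Together with (A.6), this gives
$$\int\mathrm{Err}\,d\mu\le C\lambda^{-1}\eta^{\alpha/2}+C\lambda^{c}.$$

Choose $\lambda=\varepsilon^{C_1}$ so that the last term is at most $\varepsilon^2/2$. Then $\alpha\ge c/\log(1/\varepsilon)$, and the choice of $\eta$ in (b) bounds the first term by $\varepsilon^2/2$. ∎

### A.4. Proofs of Theorem 3.5 and Corollary 3.6

Take $b=\Lambda^{-1/2}$. Since $\cosh b-1\le b^2$, formula (2.4) gives $\operatorname{Re}y_j\ge\frac12$ and $|y_j|\le2\Lambda$ on $\mathbb T_b$. By the Lax–Milgram theorem, $z(y(\theta))$ is holomorphic near $\mathbb T_b$. On $\mathbb T_b$ we have $\sum_i\mathcal E_i\le C_0^2$, with $C_0=C_0(M,\nu,\Lambda)\ge1$.

Apply Theorem 3.4 to
$$\xi_i=C_0^{-1}\nabla z|_{\omega_i},\qquad E_i=C_0^{-2}\mathcal E_i .$$
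Its second hypothesis is Theorem 3.1 with $\kappa=C(d)\nu\Lambda^2$.

Let $\mathbf c_i$ be the minimizers in $\mathrm{Err}$. For snapshots with the permitted error, the Cauchy–Schwarz inequality gives
$$\|\nabla(z-\mathbf c_i\cdot B)\|_{\omega_i}\le C_0\Big\|\xi_i-\sum_lc_{i,l}\xi_i(\theta^l)\Big\|+\frac\eta{\sqrt N}|\mathbf c_i| .$$
Lemma 3.2 and (2.5) therefore give $\|\nabla(u-\widehat u)\|^2\le C\,\mathrm{Err}$. Replacing $\varepsilon$ by $\varepsilon/C$ proves Theorem 3.5.

For the corollary, let $Y_i$ be the space of piecewise $H^1$ vector fields on $\omega_i\cap\Omega$. Below, $C_*$ may increase from line to line.

We use local boundary and transmission regularity for strongly elliptic operators with complex Lipschitz coefficients [19, Theorems 4.18 and 4.20]. Under Assumption 2, it bounds the piecewise $H^2$ norm of a solution on $\omega_i$ by its piecewise $H^1$ norm on $\omega_i'$ and the data. The bound is uniform on the complex parameter sets used above. With Poincaré's inequality, it gives
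$$\|T(s)\xi\|_{Y_i}\le C_*\|T(s)\xi\|_{\omega_i'},\qquad\|\nabla h_s\|_{Y_i}+\|\nabla\Pi_sG\|_{Y_i}+\|\nabla z\|_{Y_i}\le C_* .$$

These maps are holomorphic in $L^2$ and locally bounded in $Y_i$, so they are holomorphic in $Y_i$. Lemma A.1 and the interpolation in Section A.1 thus hold with target space $Y_i$, at the cost of a factor $C_*$. They give error $C_*\eta$ with dimension $C\log^q(1/\eta)$.

Apply Theorem 3.4(a) with $\xi_i=\nabla z/(C_*\sqrt N)$, $E_i=1/N$, and tolerance $\varepsilon'$. Gluing with the smooth functions $\chi_i$ gives, for every $y$, adapters whose piecewise $H^2$ error is at most $C_*\varepsilon'$.

The approximation lemma and the stability theorem of [18] state that, for piecewise $H^2$ functions $\widetilde u$,
$$\mathcal J_{\rm c}(\widetilde u)\le C_*\|\widetilde u-u\|_{H^2_{\rm pw}}^2,\qquad\|\widetilde u-u\|^2\le C_*\mathcal J_{\rm c}(\widetilde u).$$
Their constants are uniform over $Q$. Taking $\varepsilon'=\varepsilon/C_*$, with $C_*$ large enough, proves the corollary. ∎

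### A.5. Proof of Theorem 4.1

Put $\tau=1/16$. For $\mathbf s\in\{\pm1\}^K$, take $y_0=\frac32$ and $y_j=\frac32(1+\tau s_j)$. Write $u=x_1+z$ and $\mathsf v=|\Omega_1|$, so that $K\mathsf v$ depends only on $d$. The energy estimate gives $\|\nabla z\|\le2\tau(K\mathsf v)^{1/2}$.

Let $x^j$ be the centre of $\Omega_j$, and let $\phi_j=\zeta((x-x^j)/h)\,(x-x^j)_1$. Here $\zeta$ is smooth, equals one on $\mathbb B(0,\frac14)$, and is supported in $\mathbb B(0,\frac12)$. Define
$$L_j(v)=\mathsf v^{-1}\int v\,\Delta\phi_j .$$
The function $\Delta\phi_j$ has mean zero, is bounded by $C/h$, and is supported in an annulus contained in $\Omega_0$. With $|\mathbf t|_K^2=K^{-1}\sum_jt_j^2$, Poincaré's inequality on these disjoint annuli gives
$$|L(v)|_K\le C\|\nabla v\|_{\Omega_0}. \tag{A.8}$$

Testing the equation with $\phi_j$ gives
$$L_j(u)=\tau s_j\Big(1+\mathsf v^{-1}\int_{\Omega_j}\partial_1z\Big).$$
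Hence $|L(u)-\tau\mathbf s|_K\le2\tau^2$.

For an affine subspace of $\mathbb R^K$ of dimension at most $K/2$, the average over $\mathbf s$ of the squared $|\cdot|_K$-distance from $\tau\mathbf s$ is at least $\tau^2/2$. Together with (A.8), this proves (a).

For (b), the Gilbert–Varshamov bound gives at least $e^{K/8}$ sign vectors at mutual Hamming distance at least $K/4$. The corresponding vectors $L(u)$ are $(\tau-4\tau^2)$-separated. By (A.8), the gradients are $4c$-separated in $L^2(\Omega_0)$ for some $c=c(d)$.

Parameters that approximate them within $c$ are $2c/L$-separated. Comparing volumes gives $e^{K/8}\le(1+L/c)^P$, and (b) follows after decreasing $c$. ∎

### A.6. Proof of Theorem 4.2

We use distant shells to generate $n^{d-1}$ independent fields. Small nested ellipsoids then produce $n^{m-1}$ independent responses to each field. Constants depend only on $d$ and $m$.

**Step 1: harmonic polynomials.** Let $x^k$, $1\le k\le n^{d-1}$, be the equispaced tensor grid in $\{0\}\times[-\frac1{4d},\frac1{4d}]^{d-1}$. Let $\ell_k(x_2,\dots,x_d)$ be its tensor Lagrange polynomials. On any fixed complex polydisc they are bounded by $e^{Cn}$.

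With $\Delta'$ the Laplacian in $x_2,\dots,x_d$, put
$$p_k=\sum_{j\ge0}\frac{(-1)^jx_1^{2j+1}}{(2j+1)!}(\Delta')^j\ell_k .$$
Each $p_k$ is harmonic, with $p_k(0)=0$ and $\partial_1p_k(x^{k'})=\delta_{kk'}$. The sum has at most $dn$ terms. By Cauchy's estimates, $p_k$ and its first two derivatives are bounded by $e^{Cn}$ on $\Omega$.

**Step 2: shells.** Divide $\{3<|x|<4\}$ into $3n^{d-1}$ shells of equal thickness. Let $S_k$ be the middle shell of the $k$th triple. Each $S_k$ is a subdomain.

Put $t_k=\zeta_kp_k$, where $\zeta_k$ is a smooth radial function that passes from one to zero across $S_k$. Then $\Delta t_k$ is supported in $\overline{S_k}$ and has zero mean on every sphere centred at the origin. By Poincaré's inequality on spheres, there is $U_k\in H^1(S_k)$ with norm at most $e^{Cn}$ such that
$$\int_{S_k}\nabla U_k\cdot\nabla\phi=\int_{S_k}\phi\,\Delta t_k\qquad\text{for all }\phi\in H^1(S_k).$$

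Define $u_*=U_k-t_k$ on $S_k$, and extend it to the two adjacent shells by reflection and cutoff. Then $u_*\in H_0^1(\Omega)$ vanishes on $\mathbb B(0,3)$, and $\|\nabla u_*\|\le e^{Cn}$. Take $G=0$ and $H=\nabla u_*$. We normalize at the end.

If the conductivity is $2$ on $S_k$ and $1$ elsewhere, the solution is $u_*+t_k$. Indeed,
$$\int(1+\mathbf 1_{S_k})\nabla(u_*+t_k)\cdot\nabla\phi=\int H\cdot\nabla\phi-\int\phi\,\Delta t_k+\int_{S_k}\nabla U_k\cdot\nabla\phi=\int H\cdot\nabla\phi .$$
This solution equals $p_k$ on $\mathbb B(0,3)$.

**Step 3: ellipsoids.** We use the classical field of an ellipsoid in a uniform medium [21]. Let $E$ be an ellipsoid centred at the origin and aligned with the axes, with conductivity ratio $\varsigma\in[1,2]$. For $\mathbf b\in\mathbb R^d$, there is a corrector $\Phi$ such that
$$\nabla\cdot\big((1+(\varsigma-1)\mathbf 1_E)(\mathbf b+\nabla\Phi)\big)=0\quad\text{in }\mathbb R^d .$$
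For large $|x|$, it satisfies $|\Phi|\le C|\mathbf b||x|^{1-d}$ and $|\nabla\Phi|\le C|\mathbf b||x|^{-d}$. Inside $E$,
$$\mathbf b+\nabla\Phi=\mathsf R\mathbf b,\qquad\mathsf R=\operatorname{diag}\big((1+L^{(r)}(\varsigma-1))^{-1}\big)_{r=1}^d,$$
where the $L^{(r)}$ are the depolarization factors.

As the aspect ratio of a spheroid with axis $e_1$ varies, $L^{(1)}$ takes every value in $(0,1)$. Choose spheroids $E_1,\dots,E_n$ whose first factors $L_1,\dots,L_n$ have equispaced reciprocals in $[2,3]$. They belong to a compact family, and we may assume $\mathbb B(0,c_0)\subset E_\alpha\subset\mathbb B(0,1)$.

Put $P=n^{d+m-2}$ and $\delta=e^{-C_1n}$, with $C_1$ large. For each $k$ and each $\alpha\in\{1,\dots,n\}^{m-1}$, choose a point $x^{k,\alpha}$ within $2P\delta$ of $x^k$, so that all $P$ points are $2\delta$-separated.

Let $\rho_j=\delta^{j+1}$. Around $x^{k,\alpha}$ place the nested spheroids
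$$x^{k,\alpha}+\rho_jE_{\alpha_j},\qquad j=1,\dots,m-1 .$$
Let $\Omega_j$ consist of all points inside a spheroid of level $j$ and outside those of level $j+1$. The rest of $\Omega$, apart from the shells $S_k$, is $\Omega_0$.

Let $\varsigma_1,\dots,\varsigma_n$ be equispaced in $[1,2^{1/(m-1)}]$. For each $k$ and each $\gamma\in\{1,\dots,n\}^{m-1}$, define a parameter in $Q$ as follows. Take $y_0=1$ and $y_j=y_{j-1}\varsigma_{\gamma_j}$ for $1\le j\le m-1$. Give $S_k$ conductivity $2$ and the other shells conductivity $1$. Call the solution $u^{k,\gamma}$.

**Step 4: the fields at the centres.** Fix $(k,\gamma)$. Let $u^{(j)}$ be the solution when only the levels up to $j$ are present, so that $u^{(0)}=u_*+t_k$. Suppose that $|\nabla u^{(j)}|\le A_j$ on $\mathbb B(x_*,c_0\rho_j/2)$ for every centre $x_*$. This holds for $j=0$ with $A_0=e^{Cn}$.

At each centre put $\mathbf b_*=\nabla u^{(j)}(x_*)$. Let $E_*$ be the spheroid of level $j+1$, and let $\Phi_*$ be its corrector for $\mathbf b_*$. Let $\zeta_*$ be a cutoff that equals one on $\mathbb B(x_*,c_0\rho_j/8)$ and is supported in the ball of twice that radius. Set
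$$\widetilde u=u^{(j)}+\sum_*\zeta_*\Phi_* .$$
The residual of $\widetilde u$ in the equation for $u^{(j+1)}$ is
$$\phi\mapsto\sum_*\Big[(y_{j+1}-y_j)\int_{E_*}(\nabla u^{(j)}-\mathbf b_*)\cdot\nabla\phi-y_j\int\nabla((1-\zeta_*)\Phi_*)\cdot\nabla\phi\Big].$$

Since $u^{(j)}$ is harmonic near $x_*$, we have $|\nabla u^{(j)}-\mathbf b_*|\le CA_j\delta$ on $E_*$. The decay of the corrector gives
$$\|\nabla((1-\zeta_*)\Phi_*)\|\le CA_j\rho_{j+1}^{d/2}\delta^{d/2}.$$
As $d\ge2$, the energy estimate yields
$$\|\nabla(u^{(j+1)}-\widetilde u)\|\le CPA_j\delta\rho_{j+1}^{d/2}.$$

The difference $u^{(j+1)}-\widetilde u$ is harmonic in $E_*$. By the mean value property,
$$|\nabla u^{(j+1)}-\mathsf R_*\mathbf b_*|\le CPA_j\delta\quad\text{on }\mathbb B(x_*,c_0\rho_{j+1}/2).$$
Thus we may take $A_{j+1}=CA_j$. After $m-1$ steps,
$$\partial_1u^{k,\gamma}(x^{k',\alpha})=\delta_{kk'}\prod_{j=1}^{m-1}\frac1{1+L_{\alpha_j}(\varsigma_{\gamma_j}-1)}+O(e^{Cn}\delta), \tag{A.9}$$
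where $C$ does not depend on $C_1$.

**Step 5: conclusion.** Up to bounded row factors, the matrix $\big((1+L_\alpha(\varsigma_\gamma-1))^{-1}\big)_{\alpha,\gamma\le n}$ is a Cauchy matrix with equispaced nodes. In the explicit formula for its inverse, the numerators are at most $C^n$. Each product of node differences in the denominators is at least
$$(c/n)^{n-1}(i-1)!\,(n-i)!\ge e^{-Cn}.$$
The inverse therefore has norm at most $e^{Cn}$. For large $C_1$, the $P\times P$ matrix (A.9) has smallest singular value at least $e^{-Cn}$.

Each entry of that matrix is the mean of $\partial_1u^{k,\gamma}$ over $\mathbb B(x^{k',\alpha},c_0\rho_{m-1})$. These means define a linear map from $L^2(\mathbb B(0,1))^d$ to $\mathbb R^P$ with norm at most $C\rho_{m-1}^{-d/2}=e^{C'n}$.

If $\dim V<P$, some unit vector in $\mathbb R^P$ is orthogonal to the image of $V$. Its inner product with some column of (A.9) has modulus at least $e^{-Cn}/\sqrt P$. The corresponding gradient is therefore at distance at least $e^{-C''n}$ from $V$. Dividing the data by $\|H\|\le e^{Cn}$ completes the proof. ∎
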